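\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Fictitious Play Against Arbitrarily Many Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fictitious play in zero-sum games where one player has $n$ strategies and the other has arbitrarily many. The classical bound of Robinson and Shapiro on the duality gap after $T$ rounds, $O(T^{-1/(m+n-2)})$ for an $m\times n$ game, becomes vacuous as $m$ grows, while the lower bound of Daskalakis and Pan is $\Omega(T^{-1/n})$. We prove that the gap is at most $T^{-1/(2n-2)+o(1)}$ whatever the value of $m$. The factor two is necessary: we construct games with $n$ columns in which no tie occurs after the first round and the gap is at least $T^{-1/(2n-7)-o(1)}$. The worst-case convergence time is therefore $(1/\epsilon)^{2n-\Theta(1)}$. In Robinson's formulation, which allows arbitrary initial scores, we determine the exponent of alternating fictitious play exactly: it is $1/(2n-1)$.
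\end{abstract}

\section{Introduction}

Fictitious play~\cite{brown} is the oldest learning dynamic for games. In each round, both players best respond to the past play of their opponent; that is, both follow the leader. Work on its speed in zero-sum games falls into two groups. The first gives upper bounds. Robinson~\cite{robinson} proved convergence, and Shapiro~\cite{shapiro} extracted from her proof the rate $O(T^{-1/(m+n-2)})$ for $m\times n$ games. Better rates are known under extra structure, such as diagonal payoffs with a fixed tie-breaking order~\cite{alw21} or strongly convex domains~\cite{gidel,hough}. The second group refutes Karlin's conjecture~\cite{karlin} that the rate is always $O(T^{-1/2})$. Daskalakis and Pan~\cite{dp} obtained $\Omega(T^{-1/n})$ on the $n\times n$ identity matrix by breaking ties adversarially. Wang~\cite{wang} obtained $\Omega(T^{-1/3})$ in a $10\times 10$ game without ties, and Abernethy et al.~\cite{alw26} recently obtained arbitrarily slow polynomial rates.

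The appeal of fictitious play is that it needs only best responses, so it can be run when a player has too many strategies to list. Games in machine learning are often of this kind. One player picks among a few groups or constraints, and the other picks a hypothesis or a policy through an optimization oracle. For such games the Robinson--Shapiro bound says nothing, and Danskin's convergence theorem for continuous games~\cite{danskin} comes without a rate. This raises a basic question: \emph{how fast is fictitious play when only one of the two players has few strategies?}

\paragraph{Our contributions.}
We answer this question up to an additive constant in the exponent of the convergence time. Throughout, the game has $n$ columns, any number of rows, and payoffs in $[-1,1]$.

Our first result is that the duality gap after $T$ rounds is at most $T^{-1/(2n-2)+o(1)}$ (Theorem~\ref{thm:upper}). The bound holds for simultaneous and alternating updates and for every tie-breaking rule, and its constants depend on $n$ alone. Thus the exponent that Shapiro proved for square games survives the addition of infinitely many rows.

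The example of Daskalakis and Pan suggests that the true exponent might be $1/n$. We show that it is not. For infinitely many $T$, there is a game with $n$ columns in which the gap after $T$ rounds is $\Omega(T^{-1/(2n-7)}/\log^2T)$ (Theorem~\ref{thm:standard}). All best responses after the first round are unique, so no tie-breaking rule helps. To our knowledge, no rate slower than $T^{-1/n}$ was previously known for $n$ columns, even with adversarial ties. The hard game depends on $T$ and has up to $T$ rows.

Robinson stated her theorem for a more general process, in which the strategies carry arbitrary initial scores. For this process with alternating updates, which is the order Brown originally proposed~\cite{berger}, our bounds match and the worst-case rate is $T^{-1/(2n-1)+o(1)}$ (Theorems~\ref{thm:upper} and~\ref{thm:scores}). For the standard start we do not determine the additive constant, which lies between $2$ and $7$.

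Here is why each column costs two powers of $1/\epsilon$. Suppose that a game makes the cumulative gap grow at rate $\epsilon$ for $\ell$ rounds. With one more column we can replay it about $1/\epsilon$ times, after which the accumulated gap slows the replays down. This is the mechanism of~\cite{dp}. A player with many rows can now move on to fresh rows that are cheaper by about $\epsilon$ per round, and this can restore the original speed. Since payoffs are bounded, she can do so about $1/\epsilon$ times. Our lower bound implements this plan, and our upper bound shows that no more is possible.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:ext} draws some consequences. Section~\ref{sec:lb} proves the lower bound with initial scores, and Section~\ref{sec:standard} removes the initial scores and the ties. Two auxiliary lemmas are proved in the Supplementary Material.

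\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$, let $e_j$ be the $j$th unit vector, and let $\one$ be the all-ones vector. For a vector $Y$, we write $|Y|$ for the \emph{sum} of its coordinates. Hidden constants depend only on the number of columns unless stated otherwise.

{\bf Fictitious play.} A row is a vector $a\in[-1,1]^n$, where $a(j)$ is the payment of the row player when column $j$ is played. In round $t$ the players choose a row $a_t$ and a column $j_t$. Let $Y_t=\sum_{r\le t}e_{j_r}$. Given initial scores $P_0$ and $Q_0$, define
\[
P_t(a)=P_0(a)+\iprod{a,Y_t},\qquad Q_t=Q_0+\sum_{r\le t}a_r,\qquad V_t=\min_aP_t(a),\qquad U_t=\max_jQ_t(j).
\]
The set of rows may be infinite, provided that the minimum is attained. The row $a_t$ minimizes $P_{t-1}$. The column $j_t$ maximizes $Q_{t-1}$ in \emph{simultaneous} play and $Q_t$ in \emph{alternating} play; we call such a column \emph{legal}. We extend $P_t$ linearly to finite mixtures $x$ of rows, so that $P_t(x)\ge V_t$.

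{\bf Gap and deficits.} Let $G_t=U_t-V_t$. The \emph{standard start} is $P_0\equiv0$ and $Q_0=0$. In this case $G_T/T$ is the duality gap of the two average strategies. With initial scores, the quantity that Robinson's theorem sends to zero is $(G_T-G_0)/T$. The \emph{deficit} of column $j$ is $\Delta_t(j)=U_t-Q_t(j)$. Both $G_t$ and the deficits change by at most $2$ per round, and $\Delta_{t-1}(j_t)\le2$ under either update order.

\section{Main upper bound}\label{sec:upper}

\paragraph{Intuition and outline.}
When some column has a large deficit, it cannot be played for a while, and we can use induction on the number of columns. The difficulty lies in the rounds where all deficits are small. Robinson~\cite{robinson} handles them by also eliminating rows, which is how $m$ enters the exponent.

We exploit these rounds instead. If all deficits are small at two distant times, then the average row played in between pays almost the same against every column. Such a mixture gives a linear upper bound on $V_t$, which we call a certificate. Section~\ref{sec:cert} shows that a certificate limits the growth of the gap and can be extended to a longer time scale, unless its slope is well below that of an earlier certificate. Since slopes lie in $[-1,1]$, such drops have a bounded total. Section~\ref{sec:sieve} concludes that the rounds with small deficits are either rare or harmless, and Section~\ref{sec:full} completes the induction.

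\subsection{Certificates}\label{sec:cert}

Fix a \emph{window} of rounds $t_0+1,\dots,t_0+N$ and a set $S$ that contains every column played in it. Let $M_t=\max_{t_0\le r\le t}G_r$. The \emph{mass} of round $t$ is $M_t-M_{t-1}$, and a \emph{record} is a round of positive mass. At a record, $G_t=M_t$. A time $t$ is \emph{$\rho$-balanced} if $\Delta_t(j)\le\rho$ for all $j\in S$.

\begin{defn}
A \emph{$(B,\ell)$-certificate} at time $t$, with slope $\lambda\in[-1,1]$, is a mixture $x$ of rows such that $P_t(x)\le V_t+B$ and $|x(j)-\lambda|\le B/\ell$ for all $j\in S$.
\end{defn}

Since $V_r\le P_r(x)$, a certificate implies that for all $t_0\le r\le t_0+N$,
\begin{equation}\label{eq:line}
V_r\le V_t+\lambda(r-t)+B\left(1+|r-t|/\ell\right).
\end{equation}

\begin{lemma}\label{lem:cert}
Let $\rho\le B$, and let $t$ be a $\rho$-balanced record with a $(B,\ell)$-certificate of slope $\lambda$. Let $\max(t_0,t-\ell)\le\tau<t$ and $s\le\tau-\ell$. Suppose that only columns of $S$ are played in rounds $s+1,\dots,t$, and that $V_t-V_s\le(\lambda+\eta)(t-s)$ for some $\eta\ge0$. Then:
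\begin{enumerate}
\item $M_t-M_\tau\le2\eta\ell+8B$.
\item If $\tau$ is also $\rho$-balanced, then the uniform mixture $\bar x$ of $a_{\tau+1},\dots,a_t$ satisfies $P_t(\bar x)\le V_t+2\eta\ell+12B$, and its entries on $S$ differ by at most $2\rho/(t-\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=t-\tau$. For $\tau<r\le t$ we have $P_\tau(a_r)=V_{r-1}-\sum_{\tau<u<r}a_r(j_u)$. Summing over $r$ and exchanging the sums,
\[
L\,P_\tau(\bar x)=\sum_{r=\tau+1}^tV_{r-1}-\sum_{u=\tau+1}^t\big(Q_t(j_u)-Q_u(j_u)\big)\le\sum_{r=\tau+1}^t(V_{r-1}+U_r)-L(U_t-\rho).
\]
As $t$ is a record, $U_r\le V_r+G_t$. By~\eqref{eq:line}, $V_r\le V_t+\lambda(r-t)+2B$ for $\tau\le r\le t$. The average of $(r-1-t)+(r-t)$ over $\tau<r\le t$ is $-L$, so
\begin{equation}\label{eq:avg}
P_\tau(\bar x)\le V_t-\lambda L+4B+\rho\le V_t-\lambda L+5B.
\end{equation}
Let $\mu=\min_{j\in S}\bar x(j)$. Going back to time $s$,
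\[
V_t-(\lambda+\eta)(t-s)\le V_s\le P_s(\bar x)\le P_\tau(\bar x)-\mu(\tau-s).
\]
With~\eqref{eq:avg}, this gives $(\mu-\lambda)(\tau-s)\le\eta(t-s)+5B$. Since $L\le\ell\le\tau-s$, we have $t-s\le2(\tau-s)$, and hence
\begin{equation}\label{eq:mu}
L(\mu-\lambda)\le2\eta\ell+5B.
\end{equation}
Next, $L\bar x(j)=U_t-U_\tau-\Delta_t(j)+\Delta_\tau(j)$, so $U_t-U_\tau\le L\mu+\rho$. Also $V_t-V_\tau\ge\lambda L-2B$. By~\eqref{eq:mu}, $M_t-M_\tau\le G_t-G_\tau\le2\eta\ell+8B$, which is part (1).

If $\tau$ is $\rho$-balanced, the formula for $L\bar x(j)$ shows that the entries of $\bar x$ on $S$ differ by at most $2\rho/L$. Thus $P_t(\bar x)\le P_\tau(\bar x)+L\mu+2\rho$, and part (2) follows from~\eqref{eq:avg} and~\eqref{eq:mu}.
\end{proof}

\subsection{Balanced records are rare or light}\label{sec:sieve}

\begin{lemma}\label{lem:sieve}
Let $\rho\le\delta\le\ell_*\le N$ be powers of two, and let $h=\lceil\sqrt{\log_2N}\rceil$. There are at most $hN/\delta$ intervals of $\rho$ rounds such that the $\rho$-balanced records outside them have total mass at most
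\[
14\cdot20^h\,\frac{\delta N}{\ell_*}+60(h+1)\,\ell_*.
\]
If $P_0\equiv0$, $S=[n]$ and $t_0\ge N$, then the second term can be dropped.
\end{lemma}

\begin{proof}
We remove the $\rho$-balanced records in stages $i=0,\dots,h$. Each one is either \emph{charged} to the stated mass or \emph{covered} by an interval. Let $B_i=20^i\delta$ and $\ell_i=\min(2^{i^2}\delta,\ell_*)$, so that $\ell_h=\ell_*$. We maintain that every record that reaches stage $i$ has a $(B_i,\ell_i)$-certificate. For $i=0$, a minimizer of $P_t$ is a certificate of slope $0$.

Consider stage $i$. Write $B=B_i$ and $\ell=\ell_i$, and let $\lambda_t$ be the slope at a surviving record $t$. Cut the window into blocks of $\ell$ rounds. We scan the odd blocks from left to right, and then do the same, independently, for the even blocks.

In the first block of a scan that has surviving records, charge all of them, at a cost of at most $2\ell$, and make one of them the \emph{anchor}. Now consider a later block $(\tau_0,\tau_0+\ell]$, and let $s\le\tau_0-\ell$ be the current anchor. For a surviving record $t$ in this block, \eqref{eq:line} applied at $s$ gives $V_t-V_s\le(\lambda_s+2B/\ell)(t-s)$. So Lemma~\ref{lem:cert} applies to $t$ and any $\tau\in[\tau_0,t)$, with
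\[
\eta=\max(\lambda_s-\lambda_t,0)+2B/\ell.
\]
Call $t$ \emph{steep} if $\lambda_s-\lambda_t>B/\ell$. If the block has a steep record, let $t$ be the last one, and charge the surviving records of the block up to and including $t$. By part (1) with $\tau=\tau_0$, this costs at most $14(\lambda_s-\lambda_t)\ell$. Make $t$ the anchor for the subsequent blocks. These costs telescope to at most $28\ell$ per scan, so the charges so far total at most $60\ell$ per stage.

The records that remain in the block have $\eta\le3B/\ell$ with respect to $s$. If $i=h$, charge them, at a cost of at most $14B_h$ per block. If $i<h$, let $\tau$ be the first of them, and cover $[\tau,\tau+\rho\ell/\delta)$ by $\ell/\delta$ intervals of $\rho$ rounds. This uses at most $N/\delta$ intervals per stage. For every other remaining record $t$, part (2) gives a mixture with $P_t(\bar x)\le V_t+18B_i$ whose entries on $S$ differ by at most
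\[
2\delta/\ell_i\le4^{i+1}\delta/\ell_{i+1}\le B_{i+1}/\ell_{i+1}.
\]
Taking any of these entries as the slope gives a $(B_{i+1},\ell_{i+1})$-certificate. Summing the charges proves the first claim.

For the second claim, take $s=0$ for every record. We have $V_0=0$, and the certificate $x$ gives $V_t\le P_t(x)\le(\lambda_t+B/\ell)t$. Also $\tau\ge t_0\ge\ell$. So Lemma~\ref{lem:cert} applies with $\eta=B/\ell$, and nothing needs to be charged before stage $h$.
\end{proof}

\subsection{Full bound}\label{sec:full}

\begin{theorem}\label{thm:upper}
For every $n\ge2$ there is a constant $C_n$ such that simultaneous and alternating fictitious play, in any game with $n$ columns and with any tie-breaking, satisfy
\begin{align*}
G_T/T&\le e^{C_n\sqrt{\log2T}}\;T^{-1/(2n-2)}&&\text{from the standard start,}\\
(G_T-G_0)/T&\le e^{C_n\sqrt{\log2T}}\;T^{-1/(2n-1)}&&\text{from arbitrary initial scores.}
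\end{align*}
\end{theorem}

\begin{proof}
Let $N$ be a power of two, and let $\lesssim$ hide factors $e^{O(\sqrt{\log2N})}$. We show by induction on $k$ that a window of $N$ rounds with $|S|\le k$ has total mass $\lesssim N^{1-1/(2k-1)}$.

Suppose that $S=\{j\}$. Then $U_t-U_{t_0}\le4+\sum_{t_0<r\le t}a_r(j)$. Moreover $V_r-V_{r-1}\ge a_{r+1}(j)$, because $a_{r+1}$ minimizes $P_r$. Hence $G_t-G_{t_0}\le6$.

Now let $|S|=k\ge2$. We may assume $N\ge8$. Fix powers of two $8\le\delta\le\ell_*\le N$. Partition the window into maximal dyadic blocks that have length at most $\delta/8$ and in which some column of $S$ is not played. The mass of a block is at most its mass when viewed as a window of its own, which is $\lesssim\delta^{1-1/(2k-3)}$ by induction.

At most $8N/\delta$ blocks have length $\delta/8$. Consider the blocks of a given length $b<\delta/8$. Every column of $S$ is played in the dyadic parent of such a block, so all deficits on $S$ are at most $2+4b\le8b$ throughout the block. Apply Lemma~\ref{lem:sieve} with $\rho=8b$. Its intervals meet at most $9hN/\delta$ of these blocks, and the lemma bounds the total mass of the others. Summing over the $O(\log N)$ values of $b$,
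\begin{equation}\label{eq:rec}
M_{t_0+N}-M_{t_0}\lesssim N\delta^{-1/(2k-3)}+\frac{\delta N}{\ell_*}+\ell_*.
\end{equation}
Choosing $\delta=\Theta(N^{(2k-3)/(2k-1)})$ and $\ell_*=\Theta(\sqrt{\delta N})$ completes the induction. The case $k=n$, $t_0=0$ and $T\le N<2T$ is the second bound.

From the standard start, take $S=[n]$ and $t_0=N$, so that the last term of~\eqref{eq:rec} is absent. With $\ell_*=N$ and $\delta=\Theta(N^{(2n-3)/(2n-2)})$, the mass of the window is $\lesssim N^{1-1/(2n-2)}$. Summing over $N=1,2,4,\dots$ up to $T$ gives the first bound.
\end{proof}

\section{Extensions and applications}\label{sec:ext}

\subsection{Polytopes}

The induction depends only on the dimension spanned by the columns.

\begin{theorem}\label{thm:polytope}
Suppose that the columns are distinct points $y_1,\dots,y_n\in\R^d$ and that every row is an affine function of the column. From the standard start, $G_T/T\le T^{-1/(2d)+o(1)}$, where the $o(1)$ term depends on the points but not on the rows.
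\end{theorem}

\begin{proof}
Choose a power of two $\kappa$ such that, whenever one of the points lies in the affine hull of a subset of them, it is an affine combination of that subset with coefficients of $\ell_1$-norm at most $\kappa$. Repeat the proof of Theorem~\ref{thm:upper} with $k=1+\dim\operatorname{aff}S$. Use maximal dyadic blocks of length at most $\delta/(8\kappa)$ whose columns do not span $\operatorname{aff}S$. For a shorter block, of length $b$, the columns of its parent span $\operatorname{aff}S$ and have deficits in $[0,8b]$. The deficit is an affine function of the column, so the block is $8\kappa b$-balanced. The rest is unchanged.
\end{proof}

\subsection{Nonsmooth optimization with a linear oracle}

Let $\phi$ be a concave Lipschitz function on a polytope in $\R^d$. Consider the method that picks a vertex maximizing the sum of all supergradients seen so far, and computes the next supergradient at the average $\bar y_t$ of the vertices picked. This is fictitious play whose rows are the tangent planes of $\phi$ with bounded slope. Here $\phi(\bar y_T)=V_T/T$ and $\max\phi\le U_T/T$. So Theorem~\ref{thm:polytope} gives $\max\phi-\phi(\bar y_T)\le T^{-1/(2d)+o(1)}$, without any smoothness assumption.

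\subsection{Learning with several objectives}

Suppose that each hypothesis in a class has $n$ losses in $[0,1]$, for instance one per group. In each round, select the group with the largest cumulative loss, and minimize the loss weighted by the selections made so far. By Theorem~\ref{thm:upper}, the uniform mixture of the first $T$ minimizers has worst-group loss within $T^{-1/(2n-2)+o(1)}$ of that of the best mixture, whatever the size of the class.

\section{Lower bounds}\label{sec:lb}

\begin{theorem}\label{thm:scores}
For every $n\ge2$ and infinitely many $T$, there are a finite game with $n$ columns, initial scores, and a run of alternating fictitious play such that $(G_T-G_0)/T=\Omega(T^{-1/(2n-1)})$. For simultaneous play, the same holds with $\Omega(T^{-1/(2n-2)})$.
\end{theorem}

Like Daskalakis and Pan~\cite{dp}, we add one column at a time and replay a smaller example. It helps to picture $Y_t$ as the position of a particle and the deficits as its momentum, as in the Hamiltonian view of fictitious play~\cite{ovs}. Each replay adds energy, which would make later replays slower. The new ingredient is a pair of slowly moving walls that remove this energy. The particle always turns around at the wall that is receding, while the other wall moves back into place.

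\subsection{Circuits}

We describe a game with $k$ columns by a concave function $V:\R^k\to\R$. A \emph{$V$-run} is a sequence of rounds in which $a_t$ is a supergradient of $V$ at $Y_{t-1}$ and $j_t$ is legal. Given a $V$-run of $T$ rounds, let $a_{T+1}$ be a supergradient at $Y_T$. Take $a_1,\dots,a_{T+1}$ as the rows, with initial scores
\begin{equation}\label{eq:offset}
\pi_t=V(Y_{t-1})-\iprod{a_t,Y_{t-1}}.
\end{equation}
By concavity, this is a run of fictitious play with $V_t=V(Y_t)$. Payoffs of size $O(1)$ can be rescaled to $[-1,1]$ at the end.

From now on $N$ is a large integer parameter. Let $\omega_t$ be the vector of counts after $t$ rounds of playing the columns cyclically in increasing order.

\begin{defn}
A \emph{$(k,\ell,g)$-circuit} is a concave $V:\R^k\to\R$ with $V(0)=0$ and with supergradients in $[-K,K]^k$, where $K=O(1)$, such that:
\begin{enumerate}
\item At each $\omega_t$ with $0\le t\le k\ell$, some multiple of $\one$ is a supergradient of $V$.
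\item There is a $V$-run of $k\ell$ rounds with $Q_0=0$, $Y_{k\ell}=\ell\one$ and $Q_{k\ell}=(V(\ell\one)+g)\one$.
\end{enumerate}
\end{defn}

The run of a circuit has $G_0=0$ and $G_{k\ell}=g$. We build circuits from functions of the form
\begin{equation}\label{eq:F}
F(Y)=\min\big\{0,\ F_0(Y),\ \iprod{c_1,Y}+b_1(|Y|),\ \iprod{c_2,Y}+b_2(|Y|)\big\}.
\end{equation}
Here $F_0$ is concave and $O(1)$-Lipschitz, and $c_1,c_2$ have entries $O(1)$. Each $b_h$ is continuous and piecewise linear with integer breakpoints, and its slope has size $O(1)$ and total variation $O(1)$. The last two terms are the \emph{walls}; either may be absent. Note that $|Y_t|=t$, so $b_h$ is a function of time.

\begin{lemma}\label{lem:close}
Let $F$ be as in~\eqref{eq:F}, with $F(\omega_t)=0$ for $0\le t\le k\ell$. Let $j_1,\dots,j_{k\ell}$ be columns with $Y_{k\ell}=\ell\one$. Suppose that for some rounds $t_1<t\le t_2$ there are vectors $a_t$ such that:
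\begin{enumerate}
\item Each $a_t$ is a convex combination of supergradients of terms attaining the minimum in $F(Y_{t-1})$. Here wall $h$ contributes $c_h$, and is used only if $b_h$ is constant on $[t-1,t]$.
\item Starting from $Q_{t_1}=0$, the columns of these rounds are legal, and $Q_{t_2}=q\one$.
\end{enumerate}
Then there is a $(k,\ell,g)$-circuit with $g=q-F(Y_{t_2})+F(Y_{t_1})$.
\end{lemma}

\begin{lemma}\label{lem:base}
There is a $(2,\ell,g)$-circuit with $g=\Theta(\ell/N)$, where $\ell=\Theta(N^2)$ for simultaneous play and $\ell=\Theta(N^3)$ for alternating play.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Adding a column}

\begin{lemma}\label{lem:step}
Under either update order, suppose that there is a $(k,\ell,g)$-circuit with $k\ge2$, $\ell=\Omega(N^2)$ and $g=\Theta(\ell/N)$. Then there is a $(k+1,\ell',g')$-circuit with $\ell'=\Theta(N^2\ell)$ and $g'=\Theta(N^2g)$.
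\end{lemma}

\begin{proof}
Let $V$ be the given circuit. Call the new column $0$, and place it first in the cyclic order. Define
\[
Z=(Y(1)-Y(0),\dots,Y(k)-Y(0)),\qquad w=\frac{|Z|}{k},\qquad z=\frac{Z(2)+\dots+Z(k)}{k-1}.
\]

\emph{Parameters.} For $A\in[K+1,K+2]$, let $f(Z)=V(Z)-A|Z|$ and $\Phi=-f(\ell\one)=\Theta(\ell)$. Every supergradient of $f$ has entries at most $-1$. Hence $f(Z)\ge0$ for $Z\le0$, and $f(Z)\le-|Z|$ for $Z\ge0$. For $u\in[\ell]$, fix a supergradient of $V$ at $u\one$ that is a multiple of $\one$, and let $\sigma_u\one$ be the corresponding supergradient of $f$. By concavity,
\[
f((u-1)\one)-f(u\one)\le-k\sigma_u\le f(u\one)-f((u+1)\one).
\]
So $-k\sum_u\sigma_u=\Phi+\gamma$, where $0\le\gamma=O(1)$ does not depend on $A$. Set
\[
L=\frac{(k+1)(\Phi+\gamma)}{k},\qquad\beta=\frac{g+\gamma}{\Phi+\gamma}=\Theta(1/N),\qquad\text{so that}\quad(1-\beta)kL=(k+1)(\Phi-g).
\]
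Fix an integer $D=\Theta(\ell)$ with $D\ge kL$ for all $A$ in the range. As $A$ crosses its range, $k\beta D$ varies continuously by $\Theta(\ell/N)>1$. Fix $A$ so that $k\beta D$ is an integer. With $c=L/(D(1-\beta+1/k))$, let
\[
F(Y)=\min\big\{0,\ f(Z),\ Z(1)-z,\ c\,(w+\beta Y(0)+b_1(|Y|)),\ z+\beta Y(0)+b_2(|Y|)\big\}.
\]
The last two terms are walls $1$ and $2$, and the functions $b_h$ are defined below.

The play consists of \emph{laps}. A lap starts and ends at $Z=\ell\one$ with all columns tied, and consists of a descent, a turn and an ascent. We first describe a lap assuming that wall $h$ is nonnegative outside the turns of type $h$, and verify this afterwards. Outside the ascent, every column played will maximize both $Q_{t-1}$ and $Q_t$, so it is legal under both update orders.

\emph{Descent and ascent.} For $Z\ge0$ we have $f(Z)\le-|Z|\le\min(0,Z(1)-z)$, so $f$ attains the minimum in $F$. A supergradient $x$ of $f$ gives the row with entries $x$ on $[k]$ and $-|x|$ on column $0$. In the descent, play column $0$ for $\ell$ rounds, using $\sigma_\ell\one,\dots,\sigma_1\one$. We arrive at $Z=0$ with column $0$ ahead of every other column by $L$.

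The turn will return to $Z=0$ with columns $1,\dots,k$ tied and column $0$ behind them by $(1-\beta)kL$. In the ascent, replay the run of $V$, with $A\one$ subtracted from its supergradients. Each of the columns $1,\dots,k$ gains $g-\Phi$ in total, and column $0$ gains $k(\Phi-g)$. Column $0$ gains on every other column in every round, and catches up exactly at the end. So the ascent is legal and ends with all columns tied.

\emph{Turns.} A turn has a type $h\in\{1,2\}$ and an integer radius $R\in[R_h,R_h+D]$, where $R_1=10kD$ and $R_2=(10k+3)D$. If $H$ is the value of $Y(0)$ at its start, then we hold $b_h$ at the constant $(1-\beta)R-\beta H$ throughout the turn. Wall $h$ therefore reaches zero after exactly $R$ plays of column $0$. (Plays of column $1$ do not affect wall $2$.)

A turn of type $1$ has three steps.
\begin{enumerate}
\item Play column $0$ for $R$ rounds with the zero row.
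\item Play column $0$ for $D$ rounds with the gradient of wall $1$. Its lead falls by $L/D$ per round, to zero. The wall ends at the value $-c(1-\beta)D$.
\item Play $1,\dots,k$ cyclically until $Z=0$. Wall $1$ returns to zero after exactly $k(1-\beta)D$ rounds. Use its gradient in those rounds and the zero row afterwards. Column $0$ ends $(1-\beta)kL$ behind.
\end{enumerate}

A turn of type $2$ has four steps.
\begin{enumerate}
\item Play column $0$ for $D$ rounds. Here $Z(1)-z=0$, so we may use $L/D$ times the gradient of this term. Column $1$ catches up with column $0$, and columns $2,\dots,k$ end $kL/(k-1)$ behind.
\item Play the pair of columns $1,0$ a total of $R-D$ times with the zero row. Wall $2$ reaches zero.
\item Play column $1$ for $D$ rounds. Wall $2$ stays at zero, so we may use $kL/D$ times its gradient. Columns $2,\dots,k$ catch up with column $1$, and column $0$ ends $(1-\beta)kL$ behind. Now $Z(1)=0$.
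\item Play each of the columns $2,\dots,k$ for $R$ rounds with the zero row.
\end{enumerate}

In both types $Z\le0$ and $Z(1)\ge z$, so the second and third terms of $F$ are nonnegative. Each type also stays away from the wall of the other:
\begin{equation}\label{eq:avoid}
z\ge-R-D\ge-R_2+D\ \text{ in type 1},\qquad w\ge-\frac{D+(k-1)R}{k}\ge-R_1+D\ \text{ in type 2}.
\end{equation}
Only the gradients of the walls have a nonzero coordinate sum. In either type they add $\beta kL=(k+1)(g+\gamma)$ to $|Q|$. So each lap raises the common score of the columns by $g+\gamma$.

\emph{Moving the walls.} We use $N$ epochs of $\lfloor c_0N\rfloor$ laps each, where $c_0>0$ is a small constant. All turns in an epoch have the same type, and the types of the epochs alternate. The first turn in an epoch of type $h$ has radius $R_h$. If consecutive turns in the epoch start at $Y(0)=H$ and $Y(0)=H'$, then their radii satisfy
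\[
R'=R+\lfloor\beta(H'-H)/(1-\beta)\rfloor.
\]
Since $H'-H=O(D)$, the radius grows by $O(D/N)$ per lap, and it stays in its range if $c_0$ is small enough. Between turns of type $h$, define $b_h$ by linear interpolation. Before the first and after the last such turn, give it slope $-\beta/(k+1)$.

Within an epoch, $b_h$ changes by at most $1$ between consecutive turns, which are at least $\ell$ rounds apart. These $O(N^2)$ changes contribute $O(N^2/\ell)=O(1)$ to the variation of its slope. Between two epochs of type $h$, it changes by $O(D)$ over $\Omega(ND)$ rounds. These $O(N)$ changes also contribute $O(1)$. So $F$ has the form~\eqref{eq:F}.

We now verify the assumption on the walls. During a turn of type $h$ we have $\beta Y(0)+b_h\ge(1-\beta)R_h$. At any point with $Z=O(D)$ we have $Y(0)=|Y|/(k+1)+O(D)$. Hence $\beta t/(k+1)+b_h(t)\ge R_h-O(\beta D)$ during these turns, and so at all times by the definition of $b_h$. It follows that $\beta Y(0)+b_h(|Y|)\ge R_h-D$ throughout the laps and at every $\omega_t$. By~\eqref{eq:avoid}, and since $w,z\ge0$ in ascents and descents, wall $h$ is nonnegative outside its own turns. At $\omega_t$ we have $Z\in\{-1,0\}^k$ and $Z(1)\ge z$, so $F(\omega_t)=0$.

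Finally, precede the laps by $\ell$ plays of each of the columns $1,\dots,k$, and follow them by $\ell$ plays of column $0$. The resulting path leads from $0$ to $\ell'\one$ with $\ell'=\Theta(N^2\ell)$. We have $F=-\Phi$ at the start of the first lap and at the end of the last. Lemma~\ref{lem:close} gives a circuit with $g'=N\lfloor c_0N\rfloor(g+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
By Lemmas~\ref{lem:base} and~\ref{lem:step}, for every $k\ge2$ there is a $(k,\ell,g)$-circuit with
\begin{equation}\label{eq:circuits}
g=\Theta(\ell/N),\qquad\ell=\Theta(N^{2k-2})\ \text{(simultaneous)},\qquad\ell=\Theta(N^{2k-1})\ \text{(alternating)}.
\end{equation}
Take $k=n$ and $T=n\ell$. Then $(G_T-G_0)/T=\Theta(1/N)$.
\end{proof}

\section{Standard start without ties}\label{sec:standard}

\begin{theorem}\label{thm:standard}
For every $n\ge5$ and infinitely many $T$, there are a game with $n$ columns and at most $T$ rows, and a choice of the first round, such that simultaneous fictitious play from the standard start meets no tie in rounds $2,\dots,T$ and has
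\[
G_T/T=\Omega\big(T^{-1/(2n-7)}/\log^2T\big).
\]
For alternating play, the same holds with $2n-6$ in place of $2n-7$.
\end{theorem}

Wang~\cite{wang} creates bounded initial scores with a dummy strategy that is played once. Our initial scores are large, so our dummy column must be played many times, and it then tends to become a best response again. To keep it out, we first build a run in which $U_t$ grows in proportion to the initial scores of the rows in use.

\begin{lemma}\label{lem:top}
Given a circuit as in~\eqref{eq:circuits}, there is a constant $c>0$ such that the following holds for every integer $J\ge2$, with $\delta_s=c\,2^{s-J}$. There is a concave $\hat V:\R^{k+2}\to(-\infty,0]$ with $\hat V(0)=0$, and a $\hat V$-run with rows of size $O(1)$ that consists of $J$ stages of $\Theta(N\ell)$ rounds, such that:
\begin{enumerate}
\item $a_1=0$, $U_0=0$, and $Q_0$ has entries $O(1)$.
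\item $U_t\ge-O(\delta_1t)$ in stage $1$, and $U_t=\Omega(\delta_s\ell)$ in every stage $s\ge2$.
\item The initial scores~\eqref{eq:offset} of the rows of stage $s$ satisfy $0\le\pi_t=O(J\delta_s\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add two columns $p$ and $q$. Let $w$ be the mean of $Y(1),\dots,Y(k)$, let $Z=(Y(j)-Y(q))_{j\in[k]}$, and let $f(Z)=V(Z)-(K+1)|Z|$ and $\Phi=-f(\ell\one)=\Theta(\ell)$. A lap now has three \emph{sides}, in which the groups $[k]$, $\{p\}$ and $\{q\}$ are played in this order, each column $\ell$ times. Its length is $\hat\ell=(k+2)\ell$. A stage has $\Lambda=C_1N$ laps, where $C_1$ is a large integer constant.

Let $\alpha=g/(4\hat\ell)$. Let $\chi$ be the concave piecewise linear function of time with $\chi(0)=0$ and slope $-\alpha\delta_s$ in stage $s$, and let $\chi_s$ be the affine extension of its $s$th piece. Define
\begin{align*}
\hat V(Y)={}&\min\{0,\ Y(p)-Y(q),\ \ell+Y(q)-w,\ w-Y(p)\}\\
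&+\min\Big\{0,\ \min_{s\le J}\big(\delta_sf(Z)+\chi_s(|Y|)\big)\Big\}.
\end{align*}
Each row will be the sum of a supergradient of each line.

\emph{The second line.} Along the laps, $-\Phi\le f(Z)\le0$. So in stage $s$ the term with index $s$ attains the minimum, except in the last $\Phi/\alpha$ rounds of the stage, where index $s$ or $s+1$ does. Call a lap \emph{idle} if it meets these rounds or is the very first lap, and \emph{active} otherwise. For large $C_1$, at most a quarter of the laps of a stage are idle. On the first side of an active lap, replay the run of the circuit. On the first side of an idle lap, play $[k]$ cyclically. In all rounds other than the replays, $Z$ equals some $\omega_t$, and we use a supergradient of $f$ that is a multiple of $\one$. The second line contributes entries $O(\delta_s)$ to each row.

\emph{The first line.} It vanishes along the laps, and its three nonconstant terms are zero on the three sides, respectively. On each side we use $\theta\in[0,1]$ times the gradient of the corresponding term. This leaves the current group unchanged, raises the next group, and lowers the previous one.

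Let $E_t=U_t-|Q_t|/(k+2)$ be the mean deficit. Initially all columns have score $0$ except for $p$, whose deficit makes $E_0=\Lambda\delta_1g$. We maintain that at the start of each side, the current and previous groups are tied for the lead, the columns of the next group have a common deficit, and $E_t=\Theta(C_1\delta_s\ell)$, with hidden constants independent of $C_1$. Given this, choose $\theta$, constant on the side, so that the next group catches up exactly at its end. Then $\theta=\Theta(C_1\delta_s)$, which is at most $1$ if $c$ is small. For large $C_1$ it dominates the contribution of the second line. In every round, therefore, the previous group loses and the next group gains on every column of the current group, so the side is legal. In the very first round we use the zero row instead, which is a supergradient at the origin.

It remains to maintain the estimate on $E_t$. A replay raises $G_t$ by exactly $\delta_sg$. On any other side, the rows are constant on the current group, and concavity gives
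\[
0\le G_t-G_{t-1}\le a_t(j_t)-a_{t+1}(j_t).
\]
This telescopes over all but the last round, and each single increment is $O(\delta_s)$. So such a side raises $G_t$ by between $0$ and $O(\delta_s)$. Between laps, $U_t=G_t+\chi(t)$. Hence an active lap raises $U_t$ by at least $\frac34\delta_sg$, an idle lap lowers it by at most $\frac14\delta_sg$, and no lap raises it by more than $O(\delta_sg)$.

Stage $s$ thus raises $U_t$ by at least $\Lambda\delta_sg/2$, and its idle laps lose at most $\Lambda\delta_sg/16$. So $U_t\ge\Lambda\delta_sg/8$ between the laps of any stage $s\ge2$. The mean score is nonincreasing and falls by $O(\delta_sg)$ per lap. Therefore $E_t=\Theta(\Lambda\delta_sg)=\Theta(C_1\delta_s\ell)$ between laps, in every stage. Within a lap, $U_t$ and $E_t$ change by $O(\delta_s)$ per round. For large $C_1$, this maintains the estimate and proves part (2).

For part (3), we have $\pi_t\ge\hat V(0)=0$. The first line contributes at most $\theta\ell$ to $\pi_t$, the function $f$ contributes $O(\delta_s\ell)$, and the intercept of $\chi_s$ or $\chi_{s+1}$ is at most $2\alpha\delta_sJ\Lambda\hat\ell=O(J\delta_s\ell)$.
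\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Apply Lemma~\ref{lem:top} with $k=n-3$. Let $T'=\Theta(JN\ell)$ be the length of the run, and let $H=C_2JT'$ for a large integer constant $C_2$. Choose $J=\Theta(\log N)$ so that $\delta_1H=o(1)$.

Add a dummy column $*$, and extend the rows by $a_t(*)=(\pi_t-1)/H$. Add a row $a_0$ with entries $C_3+Q_0(j)$ on the old columns and $C_3+(H-\xi)/H$ on $*$. Here $\xi=3/2$ for simultaneous play, $\xi=1/2$ for alternating play, and the constant $C_3>0$ makes $a_0$ entrywise larger than every other row.

Play $(a_0,*)$ in round $1$ and $(a_1,*)$ in rounds $2,\dots,H$. The row $a_1$ is a best response because $\pi_1=0$. It reduces the lead of $*$ by $1/H$ per round, and by the choice of $\xi$, column $*$ is the unique legal column through round $H$ and is not legal in round $H+1$. After round $H$, row $a_t$ has score $\pi_t-1$ and the old columns have scores $C_3\one+Q_0$. So play can continue with the $\hat V$-run, as long as $*$ stays behind.

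After $t\ge1$ rounds of that run, the best old column has score $C_3+U_t$, and $*$ has score at most
\[
C_3+\frac1H\Big(\sum_{r\le t}\pi_r-\frac t2\Big).
\]
In stage $1$ this is at most $C_3-t/(4H)$, while $U_t\ge-o(t/H)$. In a stage $s\ge2$ it is at most $C_3+O(\delta_s\ell/C_2)$, while $U_t=\Omega(\delta_s\ell)$. So $*$ stays strictly behind.

At time $T=H+T'=\Theta(N\ell\log^2N)$, the best column has score $\Omega(\ell)$ and the best row has negative score. Thus $G_T/T=\Omega(1/(N\log^2N))$. By~\eqref{eq:circuits}, $N\ell=\Theta(N^{2n-7})$ for simultaneous play and $N\ell=\Theta(N^{2n-6})$ for alternating play, which gives the stated bounds.

It remains to remove the ties. Treat $a_1,\dots,a_{T'+1}$ as distinct rows. For a small $\zeta>0$, add $\zeta r^2/H$ to $a_{r+1}(*)$ and $-2\zeta r$ to the other entries of $a_{r+1}$. After $H+t$ rounds, this changes the score of $a_{r+1}$ by $\zeta(r-t)^2-\zeta t^2$. So the intended row is the unique best response, as it also is in rounds $2,\dots,H$. The old columns are all shifted equally, and the comparisons with $*$ were strict, so the columns remain legal.

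The column scores after $H+t$ rounds are $a_0+(H-1)a_1+\sum_{r=1}^ta_r$. For $t=0,\dots,T'$, these vectors can be perturbed independently by perturbing $a_0,\dots,a_{T'}$. Add to each of them $\zeta'e_j$, where $j$ is the column that it is meant to select, if any. For small enough $\zeta'>0$, this breaks all ties between columns and preserves all strict comparisons. Both perturbations change $G_T$ by an arbitrarily small amount.
\end{proof}

\section{Conclusions}

When one player has $n$ strategies and the other is unrestricted, fictitious play needs $(1/\epsilon)^{2n-\Theta(1)}$ rounds in the worst case before its duality gap stays below $\epsilon$, with or without ties. With arbitrary initial scores and alternating updates, the exponent is exactly $2n-1$. From the standard start, the exponent for simultaneous play lies between $2n-7$ and $2n-2$, and we leave its exact value open. We also do not know whether the factor $e^{O(\sqrt{\log T})}$ in Theorem~\ref{thm:upper} is needed, or whether the exponent $1/(2d)$ of Theorem~\ref{thm:polytope} holds for every convex body in $\R^d$.

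\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:lb}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Let $\psi$ be a convex piecewise linear function whose slope starts at zero and jumps, at each breakpoint, by the sum of the upward jumps of the slopes of $b_1$ and $b_2$. Then $\psi$ is $O(1)$-Lipschitz and each $b_h-\psi$ is concave. So $\tilde V(Y)=F(Y)-\psi(|Y|)$ is a minimum of concave functions, and its supergradients lie in $[-K,K]^k$ for some $K=O(1)$. For $t_1<t\le t_2$, the vector $\tilde a_t=a_t-(\psi(t)-\psi(t-1))\one$ is a supergradient of $\tilde V$ at $Y_{t-1}$. Define
\[
V(Y)=\min\big\{\tilde V(Y),\ \ \tilde V(Y_{t_1})+K(|Y|-t_1),\ \ \tilde V(Y_{t_2})-K(|Y|-t_2)\big\}.
\]
Along the path, $\tilde V$ changes by at most $K$ per round. So the minimum at $Y_t$ is attained by the second term for $t\le t_1$, by the first for $t_1\le t\le t_2$, and by the third for $t\ge t_2$.

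Use the rows $K\one$, $\tilde a_t$ and $-K\one$ in these three parts. All columns are tied in the first and last parts, and multiples of $\one$ do not affect legality in the middle part. So this is a $V$-run that ends with all columns tied. In the first and last parts, the common score changes by the same amount as $V$. In the middle part, its change exceeds that of $V$ by $q-F(Y_{t_2})+F(Y_{t_1})$.

At $\omega_t$ we have $\tilde V(\omega_t)=-\psi(t)$. So $V(\omega_t)$ is attained by a concave function of $|Y|$ alone that is everywhere at least $V$, and this gives a supergradient that is a multiple of $\one$. Subtracting the constant $V(0)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $r=Y(1)-Y(2)$ and $v=Q(1)-Q(2)$. We apply Lemma~\ref{lem:close} to
\[
F(Y)=\tfrac12\min\{0,\ r,\ W(|Y|)-r\},\qquad W(t)=\beta t+b(t)\ge1.
\]
Since $r\in\{0,1\}$ at $\omega_t$, we have $F(\omega_t)=0$. We use the row $(\frac12,-\frac12)$ when $r<0$, the wall row $(\frac{\beta-1}2,\frac{\beta+1}2)$ when $r>W$, and the zero row on the \emph{floor} $0\le r\le W$. These change $v$ by $+1$, $-1$ and $0$, respectively. On the floor, $r$ moves in the direction of the sign of $v$, and moves freely if $v=0$. Call the absolute value of $v$ on the floor the \emph{speed}.

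Consider a \emph{bounce} off the wall at speed $u\ge1$, and suppose first that $D=\lfloor W\rfloor$ stays constant. The wall row is used at $r=D+1,\dots,D+u$, and $v$ reaches zero in the last of these rounds. There are two options for the column of that round.
\begin{itemize}
\item \emph{Outward:} play column $1$. Column $2$ then brings $r$ from $D+u+1$ back to $D$, and the new speed is $u+1$. This is legal under both update orders.
\item \emph{Inward:} play column $2$. Then $r$ returns from $D+u-1$ to $D$, and the new speed is $u-1$. This is legal in alternating play.
\end{itemize}
Bounces at the left end of the floor are symmetric. From $r=v=0$, playing column $2$ and then column $1$ starts the motion at speed $1$.

For simultaneous play, take $\beta=0$ and $W\equiv1$, and always bounce outward. Stop when $v$ reaches zero in the bounce at speed $N-1$. This takes $\Theta(N^2)$ rounds, and ends with $Q=0$ and $F=-N/2$. Extend the path to a multiple of $\one$ in $O(N)$ further rounds. Lemma~\ref{lem:close} gives a circuit with $\ell=\Theta(N^2)$ and $g=N/2$.

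For alternating play, take $\beta=1/(16N)$. Let $W$ rise from $1$ to $N+1$ with slope $\beta$ and fall back with slope $-\beta$, and repeat this $N$ times. The slope of $b$ is $0$ during a rise and $-2\beta$ during a fall, so its total variation is $O(1)$.

During each rise, start from $r=v=0$, bounce outward until the speed is $N$, and then bounce inward until it is zero. A bounce lasts at most $2N+1<1/\beta$ rounds, so $\lfloor W\rfloor$ increases at most once during it, which lowers the new speed by at most one. Thus an outward bounce raises the speed by $0$ or $1$, and by exactly $1$ at the left end, while an inward bounce lowers it by at least $1$. There are at most $3N$ bounces, and each takes at most $4N$ rounds including the crossing of the floor. The rise lasts $16N^2$ rounds, so there is time to walk back to $r\in\{0,1\}$. We stay there until the next rise, at which point $r=0$ by parity.

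While the speed increases, it grows by at most $2$ between successive bounces off the wall. So $\Omega(N)$ of these bounces have speed at least $N/2$, and the wall row is used $\Theta(N^2)$ times per rise. Each use adds $\beta$ to $Q(1)+Q(2)$, and the other rows add nothing. After $32N^3$ rounds we therefore have $r=0$, $F=0$ and $Q=q\one$ with $q=\Theta(N^2)$. Lemma~\ref{lem:close} gives a circuit with $\ell=16N^3$ and $g=\Theta(N^2)$.
\end{proof}

\end{document}
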